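# Information Steps of the Population Rate Code in a Generalized Rate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the information carried by a population rate depends on the temporal resolution with which it is read. The setting is Hasegawa's generalized rate model, a cluster of $N$ globally coupled Langevin units with additive and multiplicative noises. We assume smooth coefficients with bounded derivatives, a bounded gain function, nonzero additive noise, and independent initial rates with a positive density and all moments. Only the population rate is recorded, at $n$ equally spaced times in a fixed interval. The task is to distinguish two stimuli that differ by order $N^{-1/2}$.

As $N\to\infty$, the best possible discriminability is a step function of $\log n/\log N$, with steps only at $1,3,7,15,\dots$. For $N^{2^k-1}\ll n\ll N^{2^{k+1}-1}/\log N$, it equals that of the best linear decoder with direct access to the ensemble averages of an explicit finite family of functions. We construct decoders that approach this value and prove that no decoder exceeds it.

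For the linear Langevin model with multiplicative noise, the family consists of the first $2^k$ moments, and the step heights are explicit. Unless the stimulus difference has no first-order effect on the gain, there are infinitely many strict steps. In this model a continuous record determines all single-neuron rates up to their labels. Under the same condition, its information strictly exceeds what any polynomial sampling rate can give.

**Contents**

1. Introduction
2. Generalized rate model
3. Decoding from the population rate
4. Linear Langevin model
5. Discussion and conclusion

Appendix A. Gaussian approximation

Appendix B. Smoothness of the law of the record

**Abbreviations**

AMM: augmented moment method. BMI: brain-machine interface. TV: total variation.

## 1. Introduction

Two questions recur in the study of neural coding [1]. One is whether fine temporal structure adds anything to a slowly varying rate. The other is how much is lost when single neurons are replaced by their population average. Both matter for the BMI, where stimuli and movements are commonly decoded by linear filters [2].

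Hasegawa [3] introduced a model in which these questions can be posed precisely. It describes a finite cluster of $N$ neurons whose rates $r_i$ are subject to additive and multiplicative noises. His AMM follows the mean $\mu$, the local fluctuation $\gamma$, and the fluctuation $\rho$ of the population rate $R=N^{-1}\sum_i r_i$. From $\rho\sim\gamma/N$ he argued for the reliability of the population code, and he proposed to decode the input from $\mu$ and $d\mu/dt$. This leaves open what the best decoder of $R$ can achieve.

Existing efficiency results concern other kinds of data. Della Maestra and Hoffmann [4] found the asymptotic Fisher information of a mean-field diffusion when every particle is observed continuously. Amorino et al. [5] treated discrete samples of every particle, and Duarte, Loukianova and Velleret [6] treated spiking neurons. Ratas and Pyragas [7] infer parameters from one macroscopic signal of a finite network by fitting mean-field equations. Shamir and Sompolinsky [8] showed that a nonlinear readout of individual neurons can use information stored in their variances. We know of no earlier determination of the information in the sampled population mean.

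With multiplicative noise, the noise intensity of $R$ is itself an ensemble average. A fast decoder can follow that average, then measure its noise intensity, and so on. For the linear Langevin model, under the assumptions of Sec. 2.1, the outcome is as follows.

| Number $n$ of samples of $R$ | The record is asymptotically as informative as |
|---|---|
| $1\ll n\ll N/\log N$ | a linear readout of the mean |
| $N\ll n\ll N^3/\log N$ | a linear readout of the first 2 moments |
| $N^3\ll n\ll N^7/\log N$ | a linear readout of the first 4 moments |
| $N^{2^k-1}\ll n\ll N^{2^{k+1}-1}/\log N$ | a linear readout of the first $2^k$ moments |
| continuous record | a record of every neuron |

The exponents have a simple explanation. If an average is followed at frequency $\omega$, its noise intensity over a time $1/\omega'$ is measured with error $(\omega'/\omega)^{1/2}$. During that time the intensity moves by $(N\omega')^{-1/2}$. The two agree when $\omega=N\omega'^2$, and iterating from $\omega'=1$ gives $N,N^3,N^7,\dots$. The main work is to prove that this procedure can be repeated without accumulating bias, and that no other procedure gains anything between the thresholds.

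We use several known ideas. State-dependent observation noise is known to reveal the state in filtering theory [9]. A square-root loss of resolution occurs in the estimation of stochastic volatility [10, 11]. Our decoder combines pre-averaging [12] with a two-scale bias cancellation [13]. The bound for arbitrary decoders adapts generalized couplings [14] to a hierarchy of time scales.

Section 2 defines the model and states the general theorem, which is proved in Sec. 3. Section 4 evaluates the steps for the linear model. Section 5 discusses the results and their limits.

## 2. Generalized rate model

### 2.1 Model and record

The rates obey [3]

$$
\frac{dr_i}{dt}=F(r_i)+H(u_i)+\alpha G(r_i)\eta_i(t)+\beta\xi_i(t),\qquad
u_i=\frac{w}{N-1}\sum_{j\ne i}r_j+I(t)+\frac{\theta(t)}{\sqrt N},
$$

on a fixed interval $[0,T]$, with independent white noises $\eta_i,\xi_i$. In Itô form,

$$
dr_i=[f(r_i)+H(u_i)]\,dt+\sigma(r_i)\,dW_i, \tag{1}
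$$

where $f=F+\tfrac12\phi\alpha^2GG'$ and $\sigma^2=a=\alpha^2G^2+\beta^2$. Here $\phi=1$ for the Stratonovich and $\phi=0$ for the Itô representation. The rates range over the real line, as in the distributions with additive noise in [3]. Throughout we assume:

* **(H1)** $\beta>0$, and $f,\sigma$ are smooth with bounded derivatives of every order $\ge1$.
* **(H2)** $H,H',H''$ are bounded and continuous, $w\in\mathbb R$, and $I,\theta\in C^1[0,T]$.
* **(H3)** The $r_i(0)$ are independent of each other and of the noises. They have a common, everywhere positive density $p_0$ with all moments.

The *record* is $(R(t_1),\dots,R(t_n))$ with $t_j=jT/n$. A decoder knows the model and must decide whether the perturbation $\theta$ is present or is replaced by $0$. For equal prior probabilities, the smallest error probability is

$$
P_e(N,n)=\tfrac12(1-d_{TV}),
$$

where $d_{TV}$ is the TV distance between the two laws of the record.

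Constants $C$ do not depend on $N$ or $n$. For random quantities, $O(c_N)$ means that every $L^q$ norm, $q<\infty$, is at most $C_qc_N$, uniformly in time and under both stimuli.

We use the following standard consequence of the Girsanov entropy bound [15] and Pinsker's inequality. If a progressive drift $\ell_t$ is added to the Brownian motion driving a well-posed equation, the law of the solution changes by

$$
d_{TV}\le\tfrac12\Big(\mathsf E\int_0^T|\ell_t|^2dt\Big)^{1/2}. \tag{2}
$$

Put $u=wR+I+\theta/\sqrt N$. Since $u_i-u=w(R-r_i)/(N-1)$, Eq. (2) shows that replacing every $u_i$ by $u$ changes the law of the whole system by at most $CN^{-1/2}$. We make this replacement from now on.

### 2.2 Gaussian fluctuations

The mean-field neuron solves

$$
d\bar r=[f(\bar r)+h_0(t)]\,dt+\sigma(\bar r)\,dW,\qquad \bar r(0)\sim p_0,
$$

where $\mu=\mathsf E\bar r$ and $h_0=H(w\mu+I)$. Put $h_1=H'(w\mu+I)$. The law $p_t$ of $\bar r(t)$ has full support, and $\langle\cdot\rangle_t$ denotes the average over it.

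Let $\mathcal P$ be the space of smooth functions whose derivatives all grow at most polynomially. We write $x$ for the identity function. For $\psi\in\mathcal P$ define

$$
\nu_t(\psi)=\frac1N\sum_i\psi(r_i(t)),\qquad X_t(\psi)=\sqrt N\,[\nu_t(\psi)-\langle\psi\rangle_t].
$$

With $L_t\psi=\frac12a\psi''+(f+h_0)\psi'$ and $\Delta_t=\sqrt N[H(u(t))-h_0(t)]$, Itô's formula gives

$$
dX_t(\psi)=b_t(\psi)\,dt+dM_t(\psi),\qquad b_t(\psi)=X_t(L_t\psi)+\Delta_t\,\nu_t(\psi'). \tag{3}
$$

The martingales $M(\psi)=N^{-1/2}\sum_i\int(\sigma\psi')(r_i)\,dW_i$ have brackets

$$
\frac{d}{dt}[M(\psi),M(\chi)]_t=\nu_t(a\psi'\chi')=\langle a\psi'\chi'\rangle_t+N^{-1/2}X_t(a\psi'\chi'). \tag{4}
$$

The usual Gaussian limit [16] drops the last term of Eq. (4). It satisfies

$$
dg_t(\psi)=b^g_t(\psi)\,dt+dm_t(\psi),\qquad
b^g_t(\psi)=g_t(L_t\psi)+h_1[w\,g_t(x)+\theta]\langle\psi'\rangle_t. \tag{5}
$$

The $m(\psi)$ are Gaussian martingales with brackets $\int\langle a\psi'\chi'\rangle_tdt$. The initial field $g_0$ is independent of them, centered, and Gaussian with covariance $\mathrm{Cov}_{p_0}$. Equation (A2) defines $g$ explicitly. Its covariance does not depend on $\theta$, and its mean vanishes for $\theta=0$.

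Let $\psi_1,\dots,\psi_d\in\mathcal P$ be linearly independent modulo constants. Symbols such as $X,b,g$ without an argument denote the corresponding $d$-vectors. Put

$$
\Gamma^N_t=\big(\nu_t(a\psi_i'\psi_j')\big)_{ij},\qquad \Gamma_t=\big(\langle a\psi_i'\psi_j'\rangle_t\big)_{ij}.
$$

The matrix $\Gamma_t$ is continuous and positive definite on $[0,T]$. Let $A_t=\operatorname{chol}\Gamma_t$ be its lower triangular Cholesky factor. The following lemma is proved in Appendix A.

**Lemma 1.**

*(i) For $\psi\in\mathcal P$, both $X_t(\psi)$ and $b_t(\psi)$ are $O(1)$ and have increments $O(|t-s|^{1/2})$. Also $\mathsf E\sup_tX_t(\psi)^2\le C$.*

*(ii) On an extension of the filtered probability space, one can construct $g$ and a $d$-dimensional Brownian motion $B$ with $dM=A^N_tdB$ and $dm=A_tdB$. Here $A^N_t=\operatorname{chol}\Gamma^N_t$ whenever $\Gamma^N_t$ is nonsingular. Moreover $\mathsf P(X_0\ne g_0)\to0$, and for every $\psi\in\mathcal P$,*

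$$
\mathsf E\int_0^T\big(|X_t(\psi)-g_t(\psi)|^2+|b_t(\psi)-b_t^g(\psi)|^2\big)dt\to0 .
$$

*(iii) For every progressive $\mathbb R^d$-valued process $v$, the laws of $g+\int_0^\cdot v\,dt$ and $g$ are within TV distance $C(\mathsf E\int_0^T|v|^2dt)^{1/2}$.*

### 2.3 Information steps

Equation (4) suggests the finite-dimensional spaces

$$
V_0=\operatorname{span}\{1,x\},\qquad V_{k+1}=V_k+\operatorname{span}\{a\psi'\chi':\psi,\chi\in V_k\}. \tag{6}
$$

Choose $\psi_1=x,\psi_2,\dots$ so that $1,\psi_1,\dots,\psi_{d_k}$ is a basis of $V_k$ for each $k$. The best discriminability of a linear filter applied to these ensemble averages is $D_k$, where

$$
D_k^2=\sup_{c_j\in C_c^\infty(0,T)}\frac{(\mathsf E\,\Xi_c)^2}{\operatorname{Var}\Xi_c},\qquad
\Xi_c=\sum_{j\le d_k}\int_0^Tc_j(t)\,g_t(\psi_j)\,dt. \tag{7}
$$

The mean is taken with $\theta$ present, and $0/0=0$.

The filters $\Xi_c$ approximate every continuous linear functional of the path $(g(\psi_j))_{j\le d_k}$. Hence $D_k$ is the Cameron–Martin norm of its mean. The smallest error probability based on this Gaussian path is therefore $\Phi(-D_k/2)$, where $\Phi$ is the standard normal distribution function [17].

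The term with $\theta$ in Eq. (5) amounts to shifting the driving white noise by $h_1\theta/\sigma$. Consequently

$$
D_0\le D_1\le\dots\le D_*,\qquad D_*^2=\int_0^Th_1^2\theta^2\,\langle1/a\rangle_t\,dt. \tag{8}
$$

**Theorem 1.** *Assume (H1)–(H3), fix $k\ge0$, and let $N\to\infty$ with $n=n(N)$.*

*(a) If $n/N^{2^k-1}\to\infty$, then $\limsup P_e(N,n)\le\Phi(-D_k/2)$. This bound is approached by thresholding polynomials of degree at most $2^k$ in the samples.*

*(b) If $n\log N/N^{2^{k+1}-1}\to0$, then $\liminf P_e(N,n)\ge\Phi(-D_k/2)$.*

*When both conditions hold,*

$$
P_e(N,n)\longrightarrow\Phi(-D_k/2).
$$

Two special cases follow at once.

(A) For $1\ll n\ll N/\log N$, linear filters of the BMI type are asymptotically optimal among all decoders of $R$, for all admissible $F$, $G$ and $H$.

(B) For $\alpha=0$ we have $V_k=V_0$. Linear filters are then asymptotically optimal for every $n\to\infty$ of polynomial growth. Steps require multiplicative noise.

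## 3. Decoding from the population rate

### 3.1 Construction of the decoder

Let $\omega=\omega(N)\ge1$. We call $\psi$ *readable at frequency $\omega$* if the following holds for every fixed $t_*\in(0,T)$ and large $N$. From the record, by the same rule under both stimuli, one can compute a process

$$
Y_t=\int_{t_*}^t[X_s(\psi)+\epsilon_s]\,ds+Z_t+\tilde\epsilon_t,\qquad t_*\le t\le T, \tag{9}
$$

where $Z$ is a continuous martingale starting at zero and

$$
\frac{d[Z]}{dt}=O(\omega^{-2}),\qquad \epsilon=O(N^{-1/2}\omega^{-1}),\qquad \tilde\epsilon=O(N^{-1/2}\omega^{-2}). \tag{10}
$$

The readable functions form a vector space containing the constants. They remain readable at lower frequencies. Below, stochastic integrals are estimated by the Burkholder–Davis–Gundy inequality.

**Lemma 2.** *If $n\ge N$, then $V_1$ is readable at frequency $\sqrt{n/N}$.*

*Proof.* Here $X,b,M$ refer to $\psi=x$, so the values $X_{t_j}$ are known. Let $\underline s\le s<\overline s$ be the sampling times adjacent to $s$. The process $\int_{t_*}^tX_{\underline s}\,ds$ has the form (9) with $\epsilon=O(n^{-1/2})$ and $Z=\tilde\epsilon=0$. Thus $x$ is readable.

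It remains to read $a$. With all integrals taken over $[t_j,t_{j+1}]$,

$$
(X_{t_{j+1}}-X_{t_j})^2=\int d[M]+2\int(X_s-X_{t_j})\,dM_s+2\int(X_s-X_{t_j})b_s\,ds .
$$

By Lemma 1(i), the last term is $2b_{t_j}\int(t_{j+1}-s)\,dM_s+O(n^{-2})$. Summing over the sampling intervals in $[t_*,t]$ gives an observable quantity

$$
\mathrm{RV}_t=[M]_t-[M]_{t_*}+2\int_{t_*}^t\big[X_s-X_{\underline s}+b_{\underline s}(\overline s-s)\big]dM_s+O(n^{-1}).
$$

By Eq. (4), the process $Y_t=\sqrt N(\mathrm{RV}_t-\int_{t_*}^t\langle a\rangle_sds)$ has the form (9) for $\psi=a$. It has $d[Z]/dt=O(N/n)$, $\epsilon=0$ and $\tilde\epsilon=O(\sqrt N/n)$, as required. ∎

**Lemma 3.** *If $V_l$ is readable at a frequency $\omega\ge N$, then $V_{l+1}$ is readable at frequency $\sqrt{\omega/N}$.*

*Proof.* By polarization it suffices to read $a\psi'^2$ for $\psi\in V_l$. Let $X,b,M$ refer to this $\psi$, and take its process $Y$ on $[t_*/2,T]$.

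Choose $K\in C_c^\infty(0,1)$ with $\int K=0$, and put $K_\omega(s)=K(\omega s)$. For $t\ge t_*$ define the observable quantity

$$
U_t=\int K_\omega''(t-s)\,Y_s\,ds .
$$

Integration by parts gives

$$
U_t=U_{t,t}+\int\big[K_\omega(t-s)b_s+K'_\omega(t-s)\epsilon_s+K''_\omega(t-s)\tilde\epsilon_s\big]ds,
$$

where

$$
U_{t,s}=\int^{s}K_\omega(t-s')\,dM_{s'}+\int^{s}K'_\omega(t-s')\,dZ_{s'}=O(\omega^{-1/2}).
$$

Since $\int K=0$, we may replace $b_s$ by $b_s-b_t$. The drift term is therefore $O(\omega^{-3/2})$. The other two error terms are $O(N^{-1/2}\omega^{-1})$ by Eq. (10). As $\omega\ge N$,

$$
\omega U_t^2=\omega U_{t,t}^2+O(N^{-1/2}\omega^{-1/2}). \tag{11}
$$

Itô's formula in the second index gives, with all kernels evaluated at $t-s$,

$$
U_{t,t}^2=\int K_\omega^2\,d[M]+2\int K_\omega K_\omega'\,d[M,Z]+\int K_\omega'^2\,d[Z]+2\int U_{t,s}\,(K_\omega\,dM_s+K'_\omega\,dZ_s).
$$

Multiply by $\omega$, integrate the outer time over $[t_*,t]$, and apply the ordinary and stochastic Fubini theorems. Away from the ends of the interval, the three brackets receive the weights

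$$
\omega\!\int K_\omega^2=\|K\|_2^2,\qquad 2\omega\!\int K_\omega K_\omega'=0,\qquad \omega\!\int K_\omega'^2=\omega^2\|K'\|_2^2 .
$$

In particular, the correlation between the signal and the earlier decoding error drops out.

The last term becomes a martingale $\tilde Z$. Its adapted integrands against $dM_s$ and $dZ_s$ are, respectively,

$$
2\omega\int_s^{s+1/\omega}U_{t',s}K_\omega(t'-s)\,dt'=O(\omega^{-1/2}),\qquad
2\omega\int_s^{s+1/\omega}U_{t',s}K'_\omega(t'-s)\,dt'=O(\omega^{1/2}).
$$

Hence $d[\tilde Z]/dt=O(\omega^{-1})$.

The end corrections are integrals over $[t_*-1/\omega,t_*]$ and $[t-1/\omega,t]$. There the bracket terms have densities $O(1)$, and the stochastic integrals have bracket densities $O(\omega^{-1})$. Each correction is thus $O(\omega^{-1})$. With Eq. (11) we obtain

$$
\omega\int_{t_*}^tU_s^2\,ds=\|K\|_2^2\,[M]\big|_{t_*}^t+\omega^2\|K'\|_2^2\,[Z]\big|_{t_*}^t+\tilde Z_t+\int_{t_*}^tO(N^{-1/2}\omega^{-1/2})\,ds+O(\omega^{-1}). \tag{12}
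$$

Take two kernels with $\|K_1'\|_2=\|K_2'\|_2$ and $\|K_1\|_2^2-\|K_2\|_2^2=1$. Suitable multiples of $K(s)$ and $K(2s)$ will do. Subtracting their versions of Eq. (12) cancels $[Z]$ exactly.

Now subtract $\int_{t_*}^t\langle a\psi'^2\rangle_sds$ and multiply by $\sqrt N$. By Eq. (4), the result has the form (9) for $a\psi'^2$. The three quantities in Eq. (10) are $O(N/\omega)$, $O(\omega^{-1/2})$ and $O(\sqrt N/\omega)$. These are the bounds for frequency $\sqrt{\omega/N}$. ∎

*Proof of Theorem 1(a).* Let $k\ge1$, and put $\omega_0=n$ and $\omega_{l+1}=\sqrt{\omega_l/N}$. Then

$$
\omega_k=\big(n/N^{2^k-1}\big)^{1/2^k}\to\infty,
$$

so $\omega_l\ge N$ for $l<k$ and large $N$. By Lemmas 2 and 3, $V_k$ is readable at frequency $\omega_k$.

Given filters $c_j$, choose $t_*$ below their supports. Let $Y^j$ be the process (9) for $\psi_j$. Then

$$
-\sum_j\int c_j'(t)\,Y^j_t\,dt=\sum_j\int c_j(t)\,X_t(\psi_j)\,dt+O(\omega_k^{-1}).
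$$

For $k=0$, the Riemann sum $(T/n)\sum_jc_1(t_j)X_{t_j}(x)$ serves the same purpose.

By Lemma 1(ii), this statistic converges in law to $\Xi_c$ under each stimulus. Thresholding halfway between the two means gives the limiting error $\Phi\big(-|\mathsf E\Xi_c|/(2\sqrt{\operatorname{Var}\Xi_c})\big)$. Optimizing over $c$ proves the bound. Each level at most doubles the degree of the statistic in the samples. ∎

### 3.2 Bound for arbitrary decoders

We show that the record can be simulated, up to a small TV error, from the Gaussian vector $g=(g(\psi_j))_{j\le d}$ with $d=d_k$. The simulation will not depend on the stimulus. Weak convergence of $X$ to $g$ does not suffice for this, because the extra information is carried by the term in Eq. (4) that disappears in that limit.

We need one more lemma, proved in Appendix B.

**Lemma 4.** *Adding a deterministic vector $\mathbf z\in\mathbb R^n$ to $(X_{t_j}(x))_{j\le n}$ changes its law by at most $C\sqrt{Nn}\sum_j|z_j|$ in TV.*

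*Proof of Theorem 1(b).* We work under either stimulus, on the space of Lemma 1(ii). *Block $l$* means the indices $d_{l-1}<j\le d_l$, with $d_{-1}=0$. Empty blocks are allowed.

**Step 1: the simulator.** By Eqs. (4) and (6), there are constant symmetric $d\times d$ matrices $\Theta_j$ such that

$$
\Gamma_t^N=\Gamma_t+N^{-1/2}\sum_{j\le d_{k+1}}\Theta_j\,X_t(\psi_j). \tag{13}
$$

The leading $d_l\times d_l$ corner of $\Theta_j$ vanishes for $j>d_{l+1}$.

Let $\kappa$ be the projection of $\mathbb R$ onto $[-N^{1/4},N^{1/4}]$. For $y\in\mathbb R^d$ put

$$
\hat A(t,y)=\operatorname{chol}\Big(\Gamma_t+N^{-1/2}\sum_{j\le d}\Theta_j\,\kappa(y_j)\Big). \tag{14}
$$

For large $N$ this matrix is well defined, invertible and Lipschitz in $y$, and $|\hat A-A_t|\le CN^{-1/4}$.

Let $\mathcal S_N$ be the solution map $z\mapsto y$ of

$$
dy=\hat A(t,y)A_t^{-1}\,dz,\qquad y_0=z_0. \tag{15}
$$

For Lipschitz coefficients, one measurable map on path space gives the solution for every continuous semimartingale $z$ [18]. The map $\mathcal S_N$ does not involve $\theta$.

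**Step 2: a feedback coupling.** Fix $\delta>0$. The constants below do not depend on it. Define

$$
\omega_k=\delta N,\qquad \omega_l=N\omega_{l+1}^2\quad(0\le l<k),
$$

so that $\omega_0=\delta^{2^k}N^{2^{k+1}-1}$.

Let $\Omega(t)$ be the diagonal matrix whose entries in block $l\ge1$ are $\Omega_l=\omega_l$. In block $0$, which is the recorded coordinate, take

$$
\Omega_0(t)=\frac1{t_j-t+\tau}\quad(t_{j-1}<t\le t_j),\qquad \tau=(Nn)^{-6}.
$$

Put $\zeta=0$ if $X_0\ne g_0$. Otherwise let $\zeta$ be the first time at which $|X_t(\psi_j)|\ge N^{1/4}$ for some $j\le d_{k+1}$, with $\zeta=\infty$ if there is none. Lemma 1 gives $\mathsf P(\zeta\le T)\to0$.

Define $\hat X$ by $\hat X_0=g_0$ and

$$
d\hat X=b_t\,dt+\hat A(t,\hat X)\,dB+\Omega(t)(X-\hat X)\,dt\qquad(t<\zeta).
$$

After $\zeta$, let $\hat X$ follow Eq. (15) driven by $g$. Before $\zeta$, the difference $X-\hat X$ equals the solution of

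$$
de=-\Omega(t)e\,dt+1_{\{t<\zeta\}}\,[A^N_t-\hat A(t,\hat X_t)]\,dB,\qquad e_0=0. \tag{16}
$$

**Step 3: the cost of the feedback.** Let $s_l$ be the supremum over $t$ of the mean squared Frobenius norm of the first $d_l$ rows of the noise coefficient in Eq. (16). These numbers are finite and nondecreasing in $l$. For the part $e^{(l)}$ of $e$ in block $l$,

$$
\frac d{dt}\mathsf E|e^{(l)}_t|^2\le-2\Omega_l(t)\,\mathsf E|e^{(l)}_t|^2+s_l .
$$

The function $s_l/\Omega_l(t)$ is a supersolution. This is clear for $l\ge1$. For $l=0$, it holds because $1/\Omega_0$ has derivative $-1$ between sampling times and jumps upward at them. Hence

$$
\mathsf E|e_t^{(l)}|^2\le s_l/\Omega_l(t). \tag{17}
$$

The first $d_l$ rows of a Cholesky factor depend only on the leading $d_l\times d_l$ corner. This dependence is uniformly Lipschitz near the matrices $\Gamma_t$. Also $|X_t(\psi_j)-\kappa(\hat X_{t,j})|\le|e_{t,j}|$ for $t<\zeta$ and $j\le d$. Comparing Eqs. (13) and (14), we get

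$$
s_l\le\frac CN\sum_{l'\le l+1}\sup_t\mathsf E|e^{(l')}_t|^2\quad(l<k),\qquad
s_k\le\frac CN\Big(1+\sum_{l'\le k}\sup_t\mathsf E|e^{(l')}_t|^2\Big).
$$

The term $1$ accounts for the coordinates $d<j\le d_{k+1}$ omitted in Eq. (14).

By Eq. (17), the blocks $l'\le l$ contribute at most $Cs_l/N$ to the bound for $s_l$. For large $N$ this is absorbed on the left. Therefore

$$
s_k\le\frac CN,\qquad s_l\le\frac{Cs_{l+1}}{N\omega_{l+1}}\quad(l<k).
$$

With our choice of gains, these read $\omega_ks_k\le C\delta$ and $\omega_ls_l\le C\omega_{l+1}s_{l+1}$. Thus $\omega_ls_l\le C\delta$ for all $0\le l\le k$.

Since $n$ grows at most polynomially, $\int_0^T\Omega_0\,dt\le Cn\log N$. Equation (17) and the hypothesis on $n$ now give

$$
\mathsf E\int_0^T|\Omega e|^2dt\le\sum_{l=0}^ks_l\int_0^T\Omega_l\,dt
\le C\delta+\frac{C\delta\,n\log N}{\omega_0}=C\delta+o(1). \tag{18}
$$

At the sampling times, Eq. (17) gives

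$$
\mathsf E|e^{(0)}_{t_j}|^2\le s_0\tau\le C\tau. \tag{19}
$$

**Step 4: comparison of laws.** Put

$$
\tilde g_t=g_0+\int_0^tA_s\hat A(s,\hat X_s)^{-1}\,d\hat X_s .
$$

Then $\hat X=\mathcal S_N(\tilde g)$. Both $\tilde g$ and $g$ have martingale part $\int A\,dB$, and $\tilde g=g+\int v\,dt$ with

$$
v_t=1_{\{t<\zeta\}}\big[A_t\hat A(t,\hat X_t)^{-1}(b_t+\Omega(t)e_t)-b^g_t\big].
$$

The matrix $A\hat A^{-1}$ tends uniformly to the identity. Lemma 1(i),(ii) and Eq. (18) give $\mathsf E\int|v|^2dt\le C\delta+o(1)$. By Lemma 1(iii), the laws of $\hat X$ and $\mathcal S_N(g)$ are within $C\sqrt\delta+o(1)$ in TV.

Let $\mathbf z$ be an independent standard Gaussian vector in $\mathbb R^n$, and put $\varepsilon=(Nn)^{-2}$. Write $\pi y=(y_{t_j,1})_{j\le n}$ for the samples of the first coordinate of a path $y$. Consider the four vectors

$$
\pi X,\qquad \pi X+\varepsilon\mathbf z,\qquad \pi\hat X+\varepsilon\mathbf z,\qquad \pi\mathcal S_N(g)+\varepsilon\mathbf z .
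$$

The first is the record, centered and rescaled. The three successive TV distances are bounded as follows:

* The first is at most $C\sqrt{Nn}\,n\varepsilon\to0$, by Lemma 4.
* The second is at most $\mathsf P(\zeta\le T)+C\sqrt{n\tau}/\varepsilon\to0$, by Eq. (19) and the bound for a shifted Gaussian vector.
* The third is at most $C\sqrt\delta+o(1)$, as just shown.

The last vector is obtained from $g$ by a randomization that is the same under both stimuli. Its smallest error probability is therefore at least $\Phi(-D_k/2)$. Hence

$$
\liminf P_e(N,n)\ge\Phi(-D_k/2)-C\sqrt\delta .
$$

Letting $\delta\to0$ completes the proof. ∎

## 4. Linear Langevin model

We now take $F(x)=-\lambda x$ and $G(x)=x$ with $\alpha,\beta>0$, the principal case in [3]. Then $a=\alpha^2x^2+\beta^2$ and (H1) holds. For $d\ge1$, maximize over real polynomials $P$ to define

$$
J_d(t)=\max_{\deg P<d}\big[2\langle P\rangle_t-\langle aP^2\rangle_t\big]. \tag{20}
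$$

With $\gamma=\langle x^2\rangle-\mu^2$, the first two values are

$$
J_1=\frac1{\alpha^2(\mu^2+\gamma)+\beta^2},\qquad
J_2=J_1+\frac{\alpha^4\big(\langle x^3\rangle-\mu\langle x^2\rangle\big)^2}{\langle a\rangle\big(\langle a\rangle\langle ax^2\rangle-\langle ax\rangle^2\big)}. \tag{21}
$$

**Theorem 2.** *For this model, under (H2) and (H3), the following hold.*

*(a) $V_k$ consists of the polynomials of degree at most $2^k$, and*

$$
D_k^2=\int_0^Th_1(t)^2\theta(t)^2\,J_{2^k}(t)\,dt .
$$

*(b) $J_{d+2}(t)>J_d(t)$ for all $d$ and $t$. Also $J_2(t)>J_1(t)$ exactly when $\langle x^3\rangle_t\ne\mu(t)\langle x^2\rangle_t$.*

*(c) Let $\varpi(dx)=\alpha\beta\,dx/(\pi a(x))$, a Cauchy probability law. For all $d$ and all $t>0$,*

$$
\langle1/a\rangle_t-J_d(t)\ge\frac{\pi}{\alpha\beta}\exp\Big(\int\log p_t\,d\varpi\Big)>0. \tag{22}
$$

*(d) For every $N$, the continuous path of $R$ almost surely determines the unordered collection $\{r_1(t),\dots,r_N(t)\}$ at all times. Its smallest error probability tends to $\Phi(-D_*/2)$, as does that of a record of all labeled neurons.*

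*In particular, if $h_1\theta\not\equiv0$, then*

$$
D_0\le D_1<D_2<D_3<\cdots,\qquad \sup_kD_k<D_* .
$$

*Proof.* (a) If $V_k$ consists of the polynomials of degree at most $d$, the products $a\psi'\chi'$ span the multiples of $a$ of degree at most $2d$. Together with $1$ and $x$, these span all polynomials of degree at most $2d$. The first claim follows by induction.

Since $L_tV_k\subset V_k$, Eq. (5) is a closed linear equation for the vector $g$. The stimulus adds the drift $h_1\theta\,\mathbf v$, where $\mathbf v=(\langle\psi_j'\rangle_t)_j$. Girsanov's theorem gives

$$
D_k^2=\int_0^T h_1^2\theta^2\,\mathbf v^{\mathsf T}\Gamma_t^{-1}\mathbf v\,dt .
$$

Writing $P=\sum_jc_j\psi_j'$ in Eq. (20) shows that $\mathbf v^{\mathsf T}\Gamma_t^{-1}\mathbf v=J_{2^k}(t)$.

(b) Suppose $J_{d+2}=J_d$, and let $P$ be the maximizer for $J_d$. It then also maximizes $J_{d+2}$. The first-order condition says that $Q=1-aP$ is orthogonal in $L^2(p_t)$ to all polynomials of degree at most $d+1$.

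But $Q$ itself has degree at most $d+1$, so $\langle Q^2\rangle_t=0$. This is impossible, because $Q$ is a nonzero polynomial and $p_t$ has full support. The claim about $J_2$ follows from Eq. (21).

(c) We use Krein's argument from the moment problem [19]. By Eq. (20),

$$
\langle1/a\rangle_t-J_d=\min_{\deg P<d}\langle Q^2/a\rangle_t,\qquad Q=1-aP.
$$

Every such $Q$ equals $1$ at $i\beta/\alpha$. The law $\varpi$ is the harmonic measure of the upper half-plane at that point, so $\int\log|Q|\,d\varpi\ge0$. Jensen's inequality gives

$$
\langle Q^2/a\rangle_t=\frac\pi{\alpha\beta}\int Q^2p_t\,d\varpi\ge\frac\pi{\alpha\beta}\exp\Big(\int\log p_t\,d\varpi\Big).
$$

To see that this is positive, put $y=\alpha^{-1}\operatorname{arsinh}(\alpha\bar r/\beta)$. This process has unit noise and bounded drift. For fixed $t>0$, Aronson's estimate [20] bounds its transition density below by $c\,e^{-C(y-y_0)^2}$. Integrating over $y_0$ in a compact set and changing variables gives

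$$
p_t(x)\ge c\exp[-C\log^2(2+|x|)].
$$

Hence $\int\log p_t\,d\varpi>-\infty$.

(d) The power sums $S_m=\sum_ir_i^m$ satisfy, whatever the drift,

$$
\frac d{dt}[S_1,S_m]=m(\alpha^2S_{m+1}+\beta^2S_{m-1}).
$$

Brackets are almost surely determined by the paths. Starting from $S_0=N$ and $S_1=NR$, we recover $S_2,\dots,S_N$ in turn. Newton's identities then give the unordered rates.

For the error probability, use the common-input model of Sec. 2.1. Put $\psi_*'=1/a$ and

$$
\Delta^\theta=\sqrt N\,[H(wR+I+\theta/\sqrt N)-H(wR+I)].
$$

Under the unperturbed stimulus, the log-likelihood ratio of the labeled paths is

$$
\int_0^T\Delta^\theta_t\,dM_t(\psi_*)-\frac12\int_0^T(\Delta^\theta_t)^2\,\nu_t(1/a)\,dt .
$$

By Eq. (3), this is a function of the path of $\nu$, and hence of the path of $R$. The two records therefore have the same smallest error probability in this model. Since $\Delta^\theta\to h_1\theta$, the martingale central limit theorem gives a normal limit with mean $-D_*^2/2$ and variance $D_*^2$. The error probability tends to $\Phi(-D_*/2)$. ∎

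Already the first step can be large. Suppose that the first four moments of $p_0$ are close to those of $\frac12(\delta_0+\delta_L)$, so that half of the neurons are nearly silent. Then $J_1(0)$ is close to $2/(\alpha^2L^2+2\beta^2)$. The choice $P=(1-x/L)/\beta^2$ bounds $J_2(0)$ below by a number close to $1/(2\beta^2)$. For large $L$ and short $T$, the ratio $D_1/D_0$ can thus be made arbitrarily large.

## 5. Discussion and conclusion

In the generalized rate model, the loss caused by population averaging depends on temporal resolution. When $n\log N/N\to0$, nonlinear decoding gains nothing asymptotically. When $n/N\to\infty$, the finite-size noise of $R$ becomes a usable signal. In the linear model it reveals the spread of rates in the cluster, whose mean is the second AMM variable $\gamma$. Each later threshold doubles the number of available moments.

The limits of large size and fine resolution do not commute in the linear model when $h_1\theta\not\equiv0$. A continuous record has limiting discriminability $D_*$. Every polynomial sampling rate gives at most $\sup_kD_k$, which is smaller by Eq. (22). The gap comes from the log-normal-type tails generated by multiplicative noise, which prevent polynomials from approximating the optimal weight $1/a$.

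The results have definite limits. The observation time is fixed, the noises are white, and the samples are exact, so the higher steps describe the model at resolutions that experiments are unlikely to reach. Assumption (H3) excludes a start from the stationary power-law distribution of the linear model. In the transition range from about $N^{2^k-1}/\log N$ to $N^{2^k-1}$, Theorem 1 only places the discriminability between $D_{k-1}$ and $D_k$. We have not determined the shape of this crossover, nor whether the logarithm can be removed.

## Appendix A. Gaussian approximation

We prove Lemma 1.

**Part (i).** Let $\bar r_i$ be independent mean-field neurons with the same initial values and noises as the $r_i$. Rosenthal's inequality gives $N^{-1}\sum_i\psi(\bar r_i)-\langle\psi\rangle_t=O(N^{-1/2})$. The Lipschitz bounds and the Burkholder–Davis–Gundy and Gronwall inequalities then give $r_i-\bar r_i=O(N^{-1/2})$, as in the usual synchronous coupling. Hence $X_t(\psi)=O(1)$, with constants controlled by a polynomial bound on $\psi'$.

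We also have

$$
\Delta_t=[wX_t(x)+\theta]\int_0^1H'\Big(w\mu+I+s\,\frac{wX_t(x)+\theta}{\sqrt N}\Big)ds=h_1[wX_t(x)+\theta]+O(N^{-1/2}).
$$

Thus $b_t(\psi)=O(1)$. Equation (3) gives the increment and supremum bounds for $X(\psi)$. Inserting the increment bounds into the first expression for $\Delta_t$ and into the definition of $b_t(\psi)$ gives the increment bound for $b(\psi)$.

**Part (ii).** Put $\psi_{s,t}(y)=\mathsf E[\psi(\bar r(t))\mid\bar r(s)=y]$. Under (H1), this function solves the backward equation. Its spatial derivatives are jointly continuous, with polynomial bounds uniform in $s$ and $t$. Itô's formula gives

$$
X_t(\psi)=X_0(\psi_{0,t})+\int_0^t\Delta_s\,\nu_s(\psi'_{s,t})\,ds+\int_0^tdM_s(\psi_{s,t}). \tag{A1}
$$

We define $g$ by

$$
g_t(\psi)=g_0(\psi_{0,t})+\int_0^th_1(s)[wg_s(x)+\theta(s)]\langle\psi'_{s,t}\rangle_s\,ds+\int_0^tdm_s(\psi_{s,t}). \tag{A2}
$$

For $\psi=x$ this is a linear Volterra equation with bounded kernel, and its solution determines $g(\psi)$ for all $\psi$. Equation (5) follows from the stochastic Fubini theorem and the identity $\psi_{s,t}=\psi+\int_s^t(L_{t'}\psi)_{s,t'}\,dt'$.

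Extend $\psi_1,\dots,\psi_d$ to a sequence that is linearly independent modulo constants and whose span is dense in $\mathcal P$ for the seminorm

$$
\|\chi\|^2=\operatorname{Var}_{p_0}\chi+\sup_t\langle a\chi'^2\rangle_t .
$$

Countably many compactly supported functions suffice, since every moment of $p_t$ is bounded on $[0,T]$.

*Noises.* Apply the Gram–Schmidt procedure to the functions $\sigma\psi_j'$ in $L^2(p_t)$. This gives an orthonormal basis $\varphi_j(t)$. Apply it also to the vectors $N^{-1/2}\big((\sigma\psi_j')(r_i(t))\big)_{i\le N}$, obtaining $\varphi^N_j(t)\in\mathbb R^N$. Set $\varphi_j^N=0$ at a degenerate step.

With auxiliary independent Brownian motions $W_j'$, put

$$
dB_j=\varphi_j^N\cdot dW+1_{\{\varphi_j^N=0\}}\,dW_j',\qquad
dm_t(\chi)=\sum_j\langle\sigma\chi'\varphi_j(t)\rangle_t\,dB_j .
$$

By Lévy's characterization, the $B_j$ are independent Brownian motions. Thus $m$ has the required Gaussian law. For every finite initial segment of the sequence, $dM=A^NdB$ and $dm=A\,dB$, with $A^N$ lower triangular and $A^N(A^N)^{\mathsf T}=\Gamma^N$.

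Since $\Gamma_t^N\to\Gamma_t$ in probability and $A^N=O(1)$, we have $\mathsf E\int|A^N-A|^2dt\to0$. Approximate $s\mapsto\psi_{s,t}$, in the above seminorm, by step functions with values in the span of the sequence. The Itô isometry and part (i) then show that the stochastic integrals in Eqs. (A1) and (A2) differ by $o(1)$ in $L^2$.

*Initial values.* We use Prokhorov's theorem in its multidimensional form [21]. Normalized sums of i.i.d. vectors with finite nonsingular covariance converge to the Gaussian law in TV, provided some convolution power has a nonzero absolutely continuous part.

This applies to $(\psi_j(r_i(0)))_{j\le l}$ for each $l$. Indeed, the map $(y_1,\dots,y_l)\mapsto\sum_i(\psi_j(y_i))_{j\le l}$ has Jacobian $\det(\psi_j'(y_i))$. By linear independence it is nonzero on some open set, and $p_0$ is positive.

Choose $l_N\to\infty$ slowly and use a maximal coupling. We obtain a field $g_0$, independent of the noises, such that with probability tending to one

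$$
X_0(\psi_j)=g_0(\psi_j)\qquad\text{for all }j\le l_N.
$$

Uniform integrability and density give $X_0(\chi)-g_0(\chi)\to0$ in $L^2$ for every $\chi\in\mathcal P$.

Finally subtract Eq. (A2) from Eq. (A1). Gronwall's inequality gives $X_t(x)-g_t(x)\to0$ in $L^2$ for each $t$, and the same then follows for every $\psi$. Dominated convergence and the expansion of $\Delta_t$ complete part (ii).

**Part (iii).** Replace $B=(B_1,\dots,B_d)$ by $B+\int\ell\,dt$ in Eq. (A2). By linearity, $g_t(\psi)$ changes by a Volterra integral of $\ell$ with bounded deterministic kernel. By Eq. (5), the vector $g$ therefore acquires the extra drift

$$
A_t\ell_t+\int_0^t\mathcal K(t,s)\,\ell_s\,ds
$$

with a bounded kernel $\mathcal K$.

Set this equal to $v_t$. Since $A_t^{-1}$ is bounded, the resulting Volterra equation has a progressive solution with $\int|\ell|^2dt\le C\int|v|^2dt$. Thus $g+\int v\,dt$ is obtained by applying the measurable map (A2) to the shifted noise, with $g_0$ and the remaining $B_j$ unchanged. Equation (2) gives the claim. ∎

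## Appendix B. Smoothness of the law of the record

We prove Lemma 4. Introduce $y_i=\int_0^{r_i}dx/\sigma(x)$, which is a diffeomorphism of the line by (H1). The system becomes

$$
d\mathbf y=\mathbf b(t,\mathbf y)\,dt+dW,\qquad
\mathbf b_i=\frac{f(r_i)+H(u)}{\sigma(r_i)}-\frac{\sigma'(r_i)}2 .
$$

Differentiation gives $|\partial\mathbf b/\partial y_i|\le C(1+|r_i|)$. Changing $y_i$ by at most $1$ changes $1+|r_i|$ by a bounded factor, because $\sigma(r)\le C(1+|r|)$.

Fix $i$ and $j$. Add to the path $y_i$ a piecewise linear function that equals $s$ at $t_j$ and vanishes at time $0$ and at all other sampling times, where $|s|\le1$. The shifted process solves the same equation with an extra drift $\ell$ satisfying $\mathsf E\int|\ell|^2dt\le Cs^2n$.

By Eq. (2), translating the single entry $y_i(t_j)$ by $s$ changes the law of the $N\times n$ array of samples by at most $C|s|\sqrt n$. Hence every smooth compactly supported function $\Psi$ of the array satisfies

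$$
\Big|\mathsf E\,\frac{\partial\Psi}{\partial y_i(t_j)}\Big|\le C\sqrt n\,\|\Psi\|_\infty .
$$

Since

$$
\frac{\partial\Psi}{\partial r}=\frac{\partial}{\partial y}\Big(\frac\Psi\sigma\Big)+\frac{\sigma'}{\sigma}\Psi,
$$

and $1/\sigma$ and $\sigma'/\sigma$ are bounded, the same estimate holds for derivatives in $r_i(t_j)$.

Integrate this estimate along the translation $r_i(t_j)\mapsto r_i(t_j)+z_j/\sqrt N$ of all entries. The law of the array changes by at most $C\sqrt{Nn}\sum_j|z_j|$. This translation adds $z_j$ to $X_{t_j}(x)$, which proves the lemma. ∎
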